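# The Information Common to All of $N$ Dependent Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extension of Wyner's common information to $N$ variables by Liu, Xu and Chen can only grow when a variable is added. We study, for finite alphabets, an extension that can only shrink. It is the least rate of randomness that all $N$ parties must share to simulate the variables, when randomness shared by fewer parties is free. Our main result is that very little noise makes it exactly zero. Suppose that $N$ variables on $q$ letters are conditionally independent given an arbitrary hidden variable, that every letter has conditional probability at least $(19+4\ln q)/N$, and that $N$ is large in terms of $q$. Then they can be generated exactly with no cause common to all of them. For fixed $q$ the order $1/N$ is optimal. Without any noise assumption, we show that along every infinite exchangeable sequence the quantity decreases from Wyner's common information to the Gács–Körner common information, exponentially fast. For arbitrary variables on a fixed alphabet, it tends to zero when the pairwise maximal correlations are bounded away from one, although it need never reach zero.

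## I. Introduction

Let $X_1,\dots,X_N$ be dependent random variables. How much of their dependence must be attributed to something that all of them share? Three lines of work bear on this question.

**Wyner's common information $C$**

Wyner [1] defined $C(X_1,X_2)$ as the least value of $I(X_1,X_2;W)$ over all $W$ that make the pair conditionally independent. Liu, Xu and Chen [2] extended the definition and its coding theorems to $N$ variables. For independent noisy observations of a hidden bit, they showed that $C$ converges to the entropy of that bit. They also found that $C$ never decreases when a variable is added, and noted that common information should behave in the opposite way (see also [3]). The reason is that $C$ charges for everything shared by any two of the variables.

**Gács and Körner's common information $K$**

The quantity $K(X_1,\dots,X_N)$ is the largest entropy of a variable that is a function of each $X_i$ separately [4], [5]. It never increases when a variable is added. However, it vanishes for most distributions and does not reduce to Wyner's quantity at $N=2$.

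**Common causes in networks**

Steudel and Ay [6] gave entropy conditions under which $N$ variables must have a common ancestor in every causal model. There are also covariance tests [7], a complete hierarchy of linear programs [8], and results for nonclassical causes [9], [10]. These methods certify that a common cause is needed for a given distribution. We ask the opposite question: how much noise makes it unnecessary for every distribution?

In this paper we charge only for randomness that reaches all $N$ parties. The resulting quantity $C_\cap$ equals Wyner's for two variables and has the monotonicity asked for in [2]. The underlying simulation model is a case of the oblivious coordinator problem of Kurri, Prabhakaran and Sarwate [11], who determined its rate region. Our contribution is the behavior of $C_\cap$ as $N$ grows.

The main result is an exact construction. Take $N\ge1400$ bits with any joint distribution and flip each independently with probability $22/N$. The resulting bits can be generated with no common cause, so no test on their distribution can certify one. To our knowledge, no such statement was known even for a fixed small flip probability. We then drop the noise assumption and show that, on a fixed alphabet, only approximate Gács–Körner common parts can keep $C_\cap$ away from zero as $N$ grows.

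Section II contains the definitions and theorems, Section III works out examples, and Section IV concludes. The theorems are proved in the Appendix.

## II. Problem Statement and Main Results

Throughout, $N\ge2$ and $\mathbf X=(X_1,\dots,X_N)$ has finite alphabets. We write $\mathbf X_A=(X_i)_{i\in A}$. Information is measured in bits, $h$ is the binary entropy function, and $\|\cdot\|$ is total variation distance.

**Definition 1.** A distribution $P$ is *decentralized* if there are independent sources $S_1,\dots,S_N$ and functions $f_i$ such that
$$\big(f_1(S_{-1}),\dots,f_N(S_{-N})\big)\sim P,\qquad S_{-i}=(S_j)_{j\ne i}.$$

Thus party $i$ sees every source except $S_i$. Its private randomness can be stored in any other source. The definition covers every classical causal model in which no variable influences all $N$ outputs: assign each independent noise variable to a party that it does not influence.

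We use a theorem of Rosset, Gisin and Wolfe [12]: the sources can always be taken finite, with sizes bounded in terms of the output alphabets. In particular, the decentralized distributions on given alphabets form a compact set.

**Definition 2.** The *all-party common information* is
$$C_\cap(\mathbf X)=\inf I(\mathbf X;W),$$
where the infimum is over all $W$ for which every conditional law $P_{\mathbf X|W=w}$ is decentralized.

**Definition 3.** An $(n,R)$ *generator* consists of a uniform variable $M$ with at most $2^{nR}$ values and finite sources $S_1,\dots,S_N$, all independent. Party $i$ outputs a sequence of length $n$ as a function of $(M,S_{-i})$. The rate $R$ is *achievable* if there are $(n,R)$ generators whose output laws $P_n$ satisfy $\|P_n-P^{\otimes n}\|\to0$.

The first theorem explains the choice of definition. Its third part is a special case of the problem solved in [11].

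**Theorem 1.**

1. $C_\cap(X_1,X_2)=C(X_1,X_2)$, and $C_\cap(\mathbf X_B)\le C_\cap(\mathbf X_A)$ whenever $A\subseteq B$ and $|A|\ge2$.
2. $K(\mathbf X)\le C_\cap(\mathbf X)\le\min_{i\ne j}C(X_i,X_j)$.
3. $C_\cap(\mathbf X)$ is the infimum of the achievable rates.
4. $C_\cap$ is the largest functional $J$ of $N$ variables with the following properties:
   - $J(\mathbf X)\le\min_iH(X_i)$;
   - $J$ does not increase when each variable is replaced by a function of itself;
   - $J$ is subadditive over independent $N$-tuples;
   - $\liminf_n J(P_n)/n\ge J(P)$ whenever $\|P_n-P^{\otimes n}\|\to0$.

By the last part, the upper bounds below apply to every such functional. The next theorem is our main result.

**Theorem 2.** For each $q\ge2$ there is $N_0(q)$, with $N_0(2)=1400$, such that the following holds for $N\ge N_0(q)$. Let $X_1,\dots,X_N$ take values in an alphabet of $q$ letters and be conditionally independent given an arbitrary random variable $\Theta$. If
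$$\Pr\{X_i=x\mid\Theta\}\ge\frac{19+4\ln q}{N}\quad\text{for all }i\text{ and }x,\tag{1}$$
then the law of $\mathbf X$ is decentralized, so $C_\cap(\mathbf X)=0$.

For every $N\ge2$, the conclusion can fail if the right side of (1) is replaced by $1/(9qN)$.

The hidden variable may have any entropy, and the $N$ channels may all differ. The remaining results need no lower bound on conditional probabilities.

**Theorem 3.** Let $X_1,X_2,\dots$ be an infinite exchangeable sequence on a finite alphabet. There are constants $b,c>0$, depending on its law, such that for all $N\ge2$,
$$K(X_1,X_2)\le C_\cap(X_1,\dots,X_N)\le K(X_1,X_2)+be^{-cN}.$$

Wyner's common information is therefore the first term of a monotone sequence whose limit is the Gács–Körner common information.

**Theorem 4.** For all $q,k\ge2$ and $\delta>0$ there is $N_1$ with the following property. Given any variables $X_1,\dots,X_N$ on $q$ letters, all but at most $N_1$ of them can be divided into groups of size $k$, each of which has a function $g$ satisfying
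$$\Pr\{g(X_{i_1})=\dots=g(X_{i_k})\}\ge1-\delta,\qquad H(g(X_{i_1}))\ge C_\cap(\mathbf X)-\delta.\tag{2}$$
Here $i_1,\dots,i_k$ are the members of the group.

The *maximal correlation* of a pair is the largest correlation coefficient between a function of one variable and a function of the other.

**Corollary 1.** Fix $q$ and $\rho<1$. Then $C_\cap(X_1,\dots,X_N)\to0$ as $N\to\infty$, uniformly over variables on $q$ letters whose pairwise maximal correlations are at most $\rho$.

## III. Examples and Discussions

We begin with the two examples of [2]. In the first, $X=(X',U,V)$, $Y=(Y',V,W)$ and $Z=(Z',W,U)$ have independent components, and $C(X,Y,Z)=H(U,V,W)$. No component reaches all three variables, so $C_\cap(X,Y,Z)=0$.

For the second we need a lower bound. It is of the same kind as the covariance tests in [7].

**Lemma 1.** If $\mathbf X$ is decentralized and $Y_i$ is a real function of $X_i$, then
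$$\operatorname{Var}Y_1\le\sum_{i\ge2}E(Y_1-Y_i)^2.$$

*Proof.* The Efron–Stein inequality [13, Theorem 3.1] states that $\operatorname{Var}Y\le\sum_iE(Y-Y_i)^2$ when $Y$ is a function of independent variables and $Y_i$ is a function of all but the $i$th. Take $Y=Y_1$. $\square$

Now let each $X_i$ be a hidden fair bit flipped independently with probability $a\le1/2$. This is the circularly symmetric binary source of [2], for which $C\to1$ at every fixed $a<1/2$. In contrast,
$$C_\cap\ge1-h(4Na)\quad\text{if }a\le\frac1{8N},\qquad\qquad C_\cap=0\quad\text{if }a\ge\frac{22}N,\ N\ge1400.$$

The second statement follows from Theorem 2. For the first, take any $W$ allowed in Definition 2, and let $p_w$ be the smaller of the two conditional probabilities of $X_1$ given $W=w$. By Lemma 1,
$$Ep_W\le2E\operatorname{Var}(X_1\mid W)\le2\sum_{i\ge2}\Pr\{X_1\ne X_i\}\le4Na.$$
Concavity gives $H(X_1|W)\le h(4Na)$, as required. So nearly the whole bit is common when the expected number of errors is small, and none of it is common once that number reaches 22.

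Our last example shows that Corollary 1 cannot be strengthened to exact vanishing. Choose $k$ uniformly from $\{0,1,2,3,4\}$. If $k\le3$, let the $X_i$ be independent and uniform on $\{k,k+1\}$. If $k=4$, choose $t$ uniformly from $\{1,\dots,N-1\}$ and output the word $0^t4^{N-t}$.

**Proposition 1.** For every $N\ge2$, these variables have pairwise maximal correlations at most $39/40$, and $C_\cap(\mathbf X)>0$.

*Proof.* For $i\ne j$ and $|u-v|\le1$ we have $\Pr\{X_i=u,X_j=v\}\ge1/20$. Let $f(X_i)$ and $g(X_j)$ have mean zero and variance one. Two values of $f$ differ by at least 2, and they are joined by a path of at most four such pairs $(u,v)$, alternating between $f$ and $g$. Cauchy–Schwarz gives $4\le80E(f-g)^2$, so $Efg\le39/40$.

By Lemma 2 in the Appendix, it remains to show that the law is not decentralized. Suppose it is, with finite sources all of whose values have positive probability. Give each word a position in $\mathbb R/5\mathbb Z$: the position is $k$ if the word is constantly $k$, and $k+\frac12$ if it uses both $k$ and $k+1$ modulo 5.

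Two source configurations that differ in one coordinate share an output letter, so their positions differ by at most 1. The increments therefore sum to zero around every cycle of length three or four. These cycles generate all cycles in a product of complete graphs. Hence the position lifts to a real function $\theta(s)$ of the configuration $s$, which changes by at most 1 when one source changes.

Let $Y_i(s)$ be the integer within $\frac12$ of $\theta(s)$ that is congruent to $X_i(s)$. It does not depend on $s_i$. For each integer $n$, the form of the words $0^t4^{N-t}$ gives
$$\{Y_1\ge5n\}\supseteq\{Y_2\ge5n\}\supseteq\dots\supseteq\{Y_N\ge5n\}.$$
Choose a configuration $s^t$ that produces $0^t4^{N-t}$, and write $\theta(s^t)=5n_t-\frac12$. Changing the sources $t,t-1,\dots,1$ in this order, we see that every $s$ agreeing with $s^t$ after coordinate $t$ has $Y_1\ge5n_t$, so $\theta(s)\ge5n_t-\frac12$. Changing the sources $t+1,\dots,N$ in order, we see that every $s$ agreeing with $s^t$ up to coordinate $t$ has $\theta(s)\le5n_t-\frac12$.

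The configurations $(s^{t+1}_{\le t},s^t_{>t})$ and $(s^{t+1}_{\le t+1},s^t_{>t+1})$ differ in at most one source, so $n_t\le n_{t+1}$. Any configuration is within one step of agreeing with $s^1$ in the first source, and within one step of agreeing with $s^{N-1}$ in the last. Thus $5n_1-\frac32\le\theta\le5n_1+\frac12$ everywhere. The constant word $22\cdots2$ then never occurs, a contradiction. $\square$

## IV. Conclusions

Charging only for randomness shared by all parties gives an extension of Wyner's common information that decreases as variables are added. On a fixed alphabet and for large $N$, noise of order $1/N$ reduces it to zero for every source, and this order is optimal. For infinite exchangeable sequences its limit is the Gács–Körner common information.

We have not determined the best constant in Theorem 2, and our proof of Theorem 4 gives no explicit $N_1$. We also do not know whether the limit in Theorem 3 is always reached at a finite $N$.

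## Appendix

We first record two properties of the definition.

**Lemma 2.**

1. For any finite $V$,
$$C_\cap(\mathbf X)\le I(\mathbf X;V)+\sum_vP(v)\,C_\cap(P_{\mathbf X|V=v}).$$
2. The infimum in Definition 2 is attained by a finite $W$. On fixed alphabets $C_\cap$ is continuous, and it vanishes exactly on the decentralized distributions.

*Proof.* The possible pairs $(P,H(\mathbf X|W))$ form the convex hull of the compact set $\{(Q,H(Q)):Q\text{ decentralized}\}$. This hull is compact, and every $P$ occurs because point masses are decentralized. This gives attainment, lower semicontinuity and the zero set.

Part 1 follows by combining $V$ with an optimal auxiliary variable for each $v$. Finally, if $P_n\to P$, we can write $P_n=(1-\delta_n)P+\delta_nP_n'$ with $\delta_n\to0$. Part 1 then gives $\limsup C_\cap(P_n)\le C_\cap(P)$. $\square$

### A. Proof of Theorem 1

For $N=2$, the decentralized distributions are the product distributions. To add a variable, take an optimal $W$ for $\mathbf X$ and impose the Markov chain $W-\mathbf X-X_{N+1}$. Given $W$, let the new source be constant. The new party sees all the old sources, so it can compute $\mathbf X$ and sample $X_{N+1}$. This proves part 1 and the upper bound in part 2.

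Suppose $V$ is a function of each $X_i$. Given $W=w$, changing any one source leaves $V$ unchanged, so $V$ is constant. Hence $I(\mathbf X;W)\ge H(V)$, which completes part 2.

Now let $\tilde{\mathbf X}^n\sim P_n$ with $\|P_n-P^{\otimes n}\|\to0$. Let $W$ be optimal for $P_n$ and let $T$ be an independent uniform time index. By continuity of entropy,
$$C_\cap(P_n)\ge H(\tilde{\mathbf X}^n)-nH(\tilde{\mathbf X}_T|W,T)=nI(\tilde{\mathbf X}_T;W,T)-o(n).$$
Given $(W,T)$, the law of $\tilde{\mathbf X}_T$ is decentralized. Lemma 2 gives
$$\liminf_nC_\cap(P_n)/n\ge C_\cap(P).\tag{3}$$
The output of a generator has $C_\cap(P_n)\le H(M)\le nR$, so (3) proves the converse in part 3.

For achievability we use soft covering [14]: if $R>I(\mathbf X;W)$, a uniform word from a suitable codebook of rate $R$, sent through $P_{\mathbf X|W}^{\otimes n}$, has output law converging to $P^{\otimes n}$ in total variation. Let $M$ select the word, and realize each channel use with fresh sources.

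For part 4, $C_\cap$ has the first property by part 2, the second by data processing, the third by taking independent auxiliary variables, and the fourth by (3). Conversely, let $J$ have these properties. The inputs of a generator consist of the tuple $(M,\dots,M)$ and $N$ further independent tuples, each with one constant entry. So $J(P_n)\le nR$, and $J(P)\le R$ for every achievable $R$. $\square$

### B. Proof of Theorem 2

Let $\mathcal X$ be the alphabet. Let $\mathsf I$ be the identity channel, $\mathsf U$ the channel with uniform output, and $\Lambda_s=(1-s)\mathsf I+s\mathsf U$. Channels act on the right. Inequalities between measures or matrices are entrywise. For a measure $Q$ on $\mathcal X^N$, we write $|Q|$ for its mass and $Q_i,Q_Z$ for its marginals.

For the last assertion of the theorem, send a uniform letter through $N$ independent copies of $\Lambda_{1/(9N)}$. Let $Y_i$ indicate that $X_i$ lies in a fixed set of $\lfloor q/2\rfloor$ letters. Then $\operatorname{Var}Y_1\ge2/9$ and $E(Y_1-Y_i)^2\le2/(9N)$, so the inequality of Lemma 1 fails.

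For the main assertion, put
$$A=18+4\ln q,\qquad\alpha=\frac AN,\qquad\epsilon=\frac{qA+1}N,\qquad\beta=\frac1{128q^2},\qquad\kappa=\frac\beta{1+\beta}.$$
Choose $N_0(q)$ so that all $N\ge N_0(q)$ satisfy
$$\epsilon\le\tfrac12,\qquad N\ge32q,\qquad e^{qA+1}2^{-N/(8q)}\le N^{-2}.\tag{4}$$
For $q=2$ these hold from $N=1400$ on. By (1), each channel from $\Theta$ to $X_i$ has entries at least $\epsilon/q$, so it is some channel followed by $\Lambda_\epsilon$. It therefore suffices to show that $P\Lambda_\epsilon^{\otimes N}$ is decentralized for every $P$ on $\mathcal X^N$.

In our construction, each party finds the first random mark that it can see and reads its letter from a word attached to that mark. This selection rule resembles min-wise sampling [15]. Only the marked parties are misled, and their errors can pass for noise. This alone is not exact, because the noise sometimes touches no coordinate. We produce that part of the distribution when exactly two parties are marked, and balance the resulting terms by a fixed point argument.

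**Definition 4.** A *round* consists of numbers $\rho_k>0$ with $\prod_k(1+\rho_k)=1+\beta$, independent seeds $\xi_1,\dots,\xi_N$, and a word $x(Z)\in\mathcal X^N$ for each nonempty $Z\subseteq\{1,\dots,N\}$. The word $x(Z)$ is a function of $(\xi_k)_{k\in Z}$.

Party $k$ is marked with probability $\rho_k/(1+\rho_k)$, independently of everything else. The marked set is nonempty with probability $\kappa$. Conditionally on this, it equals $Z$ with probability
$$w_Z=\beta^{-1}\prod_{k\in Z}\rho_k.$$
Given distributions $\nu_1,\dots,\nu_N$ on $\mathcal X$, the *output* of the round is obtained by drawing $Z$ from $w$ and taking as its $i$th letter
$$\begin{cases}x_i(Z\setminus\{i\})&\text{if }Z\ne\{i\},\\ \text{an independent draw from }\nu_i&\text{if }Z=\{i\}.\end{cases}$$

Call $P$ *coherent* if $\sum_iP_i(x_i)\ge N/(4q)$ for every word $x$ in its support.

**Lemma 3.** For every coherent $P$ and all $\nu_1,\dots,\nu_N$, there is a round with output law $P\Lambda_\epsilon^{\otimes N}$ and
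$$\frac\beta{4N}\le\rho_k\le\frac{2\beta}N.\tag{5}$$

*Proof.* **Step 1: splitting the noise.** Let $\mathsf T_i$ be the channel whose output has law $\nu_i$, and set
$$\mathsf V_i=\frac{(1-\epsilon)\mathsf I+\alpha(q\mathsf U-\mathsf T_i)+(\alpha/N)\mathsf U}{(1-\alpha)(1-1/N)}.$$
This is a channel, since $\mathsf T_i\le q\mathsf U$ and its rows sum to one. Direct multiplication gives
$$\Lambda_\epsilon=\mathsf V_i\Lambda_{1/N}\big((1-\alpha)\mathsf I+\alpha\mathsf T_i\big),\qquad \mathsf V_i\Lambda_{1/N}\ge(1-\epsilon)\mathsf I+\mathsf U/N.\tag{6}$$
Let $\mathsf T_Y$ and $\mathsf U_Y$ apply the corresponding channels to the coordinates in $Y$. Put $v_Y=\alpha^{|Y|}(1-\alpha)^{N-|Y|}$ and
$$G=P\bigotimes_i\mathsf V_i,\qquad F=G\Lambda_{1/N}^{\otimes N},\qquad\tilde G=\sum_Yv_YG\mathsf T_Y.$$
Using $(1-1/N)^N\ge1/4$, we have
$$P\Lambda_\epsilon^{\otimes N}=\sum_Yv_YF\mathsf T_Y,\qquad F\ge\frac14\sum_ZN^{-|Z|}G\mathsf U_Z.\tag{7}$$

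**Step 2: a consequence of coherence.** Let $D(x)=\sum_{i<j}F_i(x_i)F_j(x_j)$. We claim that
$$\sum_x\frac{F(x)}{D(x)}\le\frac{1028q^2}{N^2}.\tag{8}$$
By (6), $F_i\ge P_i/2+1/(qN)$. In particular $D(x)\ge1/(4q^2)$ for every $x$.

If $x$ is within Hamming distance $N/(8q)$ of the support of $P$, then $m=\sum_iF_i(x_i)\ge N/(16q)\ge2$. For such $x$,
$$D(x)\ge\frac{m^2-m}2\ge\frac{N^2}{1024q^2}.$$
The channel from $P$ to $F$ changes coordinates independently, each with probability at most $\epsilon$. By Markov's inequality and (4), the remaining words have $F$-probability at most $(1+\epsilon)^N2^{-N/(8q)}\le N^{-2}$. This proves (8).

**Step 3: a family of rounds.** The measures
$$R^k=\sum_{Y\ni k}\frac{v_Y}{|Y|}F\mathsf T_Y,\qquad1\le k\le N,$$
all have the same positive mass. Let $\mathcal L$ be the compact convex set of tuples of measures $L=(L^0,\dots,L^N)$ with
$$0\le L^0\le v_\emptyset F,\qquad\tfrac12R^k\le L^k\le R^k\quad(1\le k\le N).$$
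We associate a round with each $L\in\mathcal L$.

Set $\rho_k=\tau|L^k|$, where $\tau>0$ is determined by $\prod_k(1+\rho_k)=1+\beta$. The $\rho_k$ are within a factor 2 of each other, and $\beta/2\le\sum_k\rho_k\le\beta$. This gives (5). For $Z=\{i,j\}$, define the measure
$$\sigma^Z(x)=L^0(x)\frac{F_i(x_i)F_j(x_j)}{D(x)},\qquad\text{so that }\sum_{|Z|=2}\sigma^Z=L^0.$$
The words are drawn as follows. The fresh randomness for each $Z$ comes from a separate part of the seed $\xi_{\min Z}$.

- If $Z=\{k\}$, draw $x(Z)$ from $L^k/|L^k|$.
- If $Z=\{i,j\}$, let $z=(x_i(\{j\}),x_j(\{i\}))$ and let $\phi^Z$ be its law. *Accept* with probability
$$\frac{(\sigma^Z)_Z(z)}{w_Z\,\phi^Z(z)}.\tag{9}$$
On acceptance, draw $x(Z)$ from $\sigma^Z$ conditioned on $x_Z=z$. Otherwise draw it independently from $\tilde G$.
- If $|Z|\ge3$, draw $x(Z)$ independently from $\tilde G$.

We must check that (9) is at most one. Let $i\ne j$. Comparing $Y$ with $Y\cup\{i\}$ and using $\alpha\le1/2$, we see that the sets $Y\not\ni i$ carry at least half the mass of $R^j$. The $i$th marginal of $L^j/|L^j|$ is therefore at least $F_i/4$, and
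$$\phi^Z(z)\ge F_i(z_i)F_j(z_j)/16.$$
Also $w_Z\ge\beta/(16N^2)$ and $v_\emptyset\le e^{-A}$. By (8), the ratio (9) is at most
$$e^{-A}\cdot1028q^2\cdot\frac{256}\beta=1028\cdot256\cdot128\,e^{-18}<1.$$

**Step 4: the output law.** The singletons contribute $(\tau/\beta)\sum_kL^k\mathsf T_{\{k\}}$ to the output law. An accepted pair $Z$ contributes exactly $\sigma^Z$, because the two marked parties output $z$.

For $|Z|\ge2$, let $\psi^Z$ be the law of $(x_i(Z\setminus\{i\}))_{i\in Z}$. When $|Z|=2$, restrict this law to the event of non-acceptance, without normalizing. The remaining contribution is
$$\sum_{|Z|\ge2}w_Z\,\psi^Z\otimes\tilde G_{Z^c}=\sum_Yv_YE^Y\mathsf T_Y,$$
where
$$E^Y=\sum_{\substack{|Z|\ge2\\Z\cap Y=\emptyset}}w_Z(1-\alpha)^{-|Z|}\,\psi^Z\otimes G_{Z^c}.$$
The output law is thus
$$\frac\tau\beta\sum_{k=1}^NL^k\mathsf T_{\{k\}}+L^0+\sum_Yv_YE^Y\mathsf T_Y.\tag{10}$$
Since $\psi^Z\le1$ pointwise, $\psi^Z\otimes G_{Z^c}\le q^{|Z|}G\mathsf U_Z$. By (5) and (7),
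$$0\le E^Y\le\frac1\beta\sum_{|Z|\ge2}\Big(\frac{4q\beta}N\Big)^{|Z|}G\mathsf U_Z\le64q^2\beta F=\frac F2.\tag{11}$$

**Step 5: the fixed point.** Define
$$\hat L^0=v_\emptyset(F-E^\emptyset),\qquad\hat L^k=\sum_{Y\ni k}\frac{v_Y}{|Y|}(F-E^Y)\mathsf T_Y.$$
By (11), the map $L\mapsto\hat L$ sends $\mathcal L$ into itself. It is also continuous. Indeed, $\tau$, $w_Z$, $\phi^Z$ and $\sigma^Z$ are continuous in $L$. Given $z$, the probability of accepting and drawing a word $x$ with $x_Z=z$ is $\sigma^Z(x)/(w_Z\phi^Z(z))$, whose denominator is bounded away from zero. So the joint law of all the words is continuous in $L$.

Brouwer's theorem gives a fixed point. At this point $L^k\mathsf T_{\{k\}}=L^k$, and by (7),
$$\sum_{k=1}^NL^k+L^0+\sum_Yv_YE^Y\mathsf T_Y=P\Lambda_\epsilon^{\otimes N}.\tag{12}$$
Both (10) and (12) have mass one, so $\tau=\beta$ and the two measures are equal. $\square$

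**Lemma 4.** Every $P$ on $\mathcal X^N$ can be written as $\sum_{t\ge1}\kappa(1-\kappa)^{t-1}P^{(t)}$ with each $P^{(t)}$ coherent.

*Proof.* We use the standard argument for finding a subgraph of large minimum degree. Let $a(x,y)$ be the fraction of coordinates in which $x$ and $y$ agree. For a set $B$ of words, put
$$\Phi(B)=\sum_{x,y\in B}P(x)P(y)a(x,y).$$
Start with $B$ equal to the support of $P$, so that $\Phi(B)=N^{-1}\sum_i\sum_uP_i(u)^2\ge1/q$.

As long as some $x\in B$ has $\sum_{y\in B}P(y)a(x,y)<1/(4q)$, delete it. This lowers $\Phi$ by at most $P(x)/(2q)$. The final set therefore has $P(B)^2\ge\Phi(B)\ge1/(2q)$, so $P(B)\ge\kappa$. The distribution $P^{(1)}=P(\cdot\mid B)$ is coherent and satisfies $\kappa P^{(1)}\le P$. Repeat with $(P-\kappa P^{(1)})/(1-\kappa)$. The mass left after $t$ steps is $(1-\kappa)^t\to0$. $\square$

We now prove the theorem. Take the decomposition of Lemma 4, and put
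$$Q^{(t)}=P^{(t)}\Lambda_\epsilon^{\otimes N},\qquad\nu_i^{(t)}=\sum_{u>t}\kappa(1-\kappa)^{u-t-1}Q_i^{(u)}.\tag{13}$$
For each $t$, take the round that Lemma 3 provides for $P^{(t)}$ and $\nu^{(t)}$. Run these rounds independently, and let $S_k$ contain the marks and seeds of party $k$ in all of them.

Party $i$ finds the first round in which some other party is marked. Such a round exists almost surely by (5). If $Z'$ is the set of other parties marked in it, party $i$ outputs $x_i(Z')$ from that round. This is a function of $S_{-i}$.

The first round with any mark is round $t$ with probability $\kappa(1-\kappa)^{t-1}$. Let $\tilde Q^{(t)}$ be the output law conditioned on this event. It is the output law of round $t$, except in one respect. If party $i$ is the only marked party, its letter comes from a later round. That letter is independent of $x(\{i\})$, but has some law $\tilde\nu_i^{(t)}$ in place of $\nu_i^{(t)}$.

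The output of party $i$ does not depend on its own marks. So $\tilde\nu_i^{(t)}$ is also the law of this output given that nobody is marked in rounds $1,\dots,t$. That is,
$$\tilde\nu_i^{(t)}=\sum_{u>t}\kappa(1-\kappa)^{u-t-1}\tilde Q_i^{(u)}.\tag{14}$$
Moreover,
$$\tilde Q_i^{(u)}-Q_i^{(u)}=w^{(u)}_{\{i\}}\big(\tilde\nu_i^{(u)}-\nu_i^{(u)}\big),\qquad w^{(u)}_{\{i\}}\le\frac2N.$$
By (13) and (14), the number $d=\sup_{i,t}\|\tilde\nu_i^{(t)}-\nu_i^{(t)}\|$ satisfies $d\le2d/N$. Hence $d=0$, and $\tilde Q^{(t)}=Q^{(t)}$ for every $t$. The overall output law is
$$\sum_t\kappa(1-\kappa)^{t-1}Q^{(t)}=P\Lambda_\epsilon^{\otimes N}.\qquad\square$$

### C. Proof of Theorem 3

Discard letters of probability zero. Join two distinct letters $u,v$ if $\Pr\{X_1=u,X_2=v\}>0$, and let $g(u)$ be the connected component of $u$. All the $g(X_i)$ are equal almost surely.

By de Finetti's theorem, the $X_i$ are conditionally i.i.d. with a random distribution $\Theta$. In particular $\Pr\{X_1=X_2=u\}>0$ for each $u$. It follows that any common function of $X_1$ and $X_2$ is constant on components, so
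$$K(X_1,\dots,X_N)=K(X_1,X_2)=H(g(X_1)).$$
Theorem 1 gives the lower bound.

For the upper bound, apply Lemma 2 with $V=g(X_1)$. This reduces the problem to showing that $C_\cap$ is exponentially small when the graph is connected. We may assume that it has $q\ge2$ letters.

**Lemma 5.** If the graph is connected, there are $p\in(0,1)$, independent variables $B=(B_0,\dots,B_r)$ and a function $\theta(B)$ with the law of $\Theta$, such that the following holds. For each $t$, some letter $u_t(B_{-t})$, which does not depend on $B_t$, has probability at least $p$ under $\theta(B)$.

*Proof.* Choose $p\le1/q$ so that $\Pr\{\Theta(u)\ge p,\ \Theta(v)\ge p\}>0$ for every edge $\{u,v\}$. Let $\mathcal V$ consist of all singletons $\{u\}$ and all edges $\{u,v\}$. Joining each edge to its two singletons makes $\mathcal V$ a connected graph.

Call a member of $\mathcal V$ *admissible* if each of its letters has $\Theta$-probability at least $p$. Some singleton is always admissible. Choose $V$ uniformly among the admissible members. Its law $\pi$ is positive on $\mathcal V$.

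Every distribution close enough to $\pi$ is also the law of an admissible choice. To see this, consider the event that $\{u,v\}$ is admissible, which has positive probability. On it, both $\{u\}$ and $\{u,v\}$ have conditional probability at least $1/|\mathcal V|$. A small mass can therefore be moved between them in either direction. Since $\mathcal V$ is connected, these moves span all perturbations of total mass zero.

Fix a walk that visits every vertex of $\mathcal V$, and divide the mass $\pi$ of each vertex equally among its visits. Let $B_1,\dots,B_r$ be fair bits. The largest atom of their sum tends to zero as $r\to\infty$. We can therefore divide $\{0,\dots,r\}$ into consecutive nonempty intervals, one for each visit, whose probabilities approximate these masses as closely as we wish.

Let $V'$ be the vertex whose interval contains $B_1+\dots+B_r$. For large $r$, it has the law of an admissible choice $V$. Let $B_0=(\Theta_v)_{v\in\mathcal V}$ be independent of the bits, with $\Theta_v$ distributed as $\Theta$ given $V=v$. Then $\theta(B)=\Theta_{V'}$ has the law of $\Theta$.

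For $u_0$, take any letter of $V'$. For $t\ge1$, the two values of $V'$ compatible with $B_{-t}$ are equal or adjacent, so they share a letter. Take this letter as $u_t$. $\square$

Let $n=\lfloor N/(2r+2)\rfloor\ge1$. By monotonicity we may discard parties so that the rest form groups $0,\dots,r$, each consisting of $n$ pairs.

Give each party an independent flag that equals 1 with probability $p$, and store it in the source indexed by its partner. For each pair in group $t$, store an independent copy of $B_t$ in one of the two sources of that pair. Let $W=(W_0,\dots,W_r)$ be a further independent copy of $B$, known to everyone.

Define $\tilde B_t$ to be the copy held by the first pair in group $t$ whose flags both equal 1. If there is no such pair, set $\tilde B_t=W_t$. Then $\tilde B$ has the law of $B$ and is independent of the flags.

A party in group $t$ knows its own flag and $\tilde B_{-t}$. If its flag is 1, it outputs $u=u_t(\tilde B_{-t})$. If its flag is 0, it knows that its own pair is not selected, so it also knows $\tilde B_t$. It then outputs a private sample from
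$$\frac{\theta(\tilde B)-p\,\delta_u}{1-p},$$
where $\delta_u$ is the point mass at $u$.

Given $\tilde B$, the outputs are i.i.d. with law $\theta(\tilde B)$, so they have exactly the required joint law. Given $W$, their law is decentralized. The event that some group has no fully flagged pair is independent of $W$, and outside this event $W$ is not used. Therefore
$$C_\cap\le I(\mathbf X;W)\le(r+1)(1-p^2)^n\,N\log q.$$
This is exponentially small in $N$. The finitely many $N<2r+2$ are covered by enlarging $b$. $\square$

### D. Proof of Theorem 4 and Corollary 1

It suffices to find one group satisfying (2) in every sufficiently large family. We can then remove that group and repeat, since removing variables does not decrease $C_\cap$.

Suppose that there are arbitrarily large families with no such group. For each $m$, partition the distributions on $\mathcal X^m$ into finitely many cells of diameter at most $1/m$. Color each increasing $m$-tuple of indices by the cell of its law. By Ramsey's theorem, one of the families contains $2m$ variables all of whose increasing $m$-tuples have the same color.

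Pass to a subsequence along which every finite initial segment of these subfamilies converges in law. The limits define an infinite sequence $Y_1,Y_2,\dots$ in which all increasing tuples of a given length have the same law. By the theorem of Ryll-Nardzewski [16], such a sequence is exchangeable.

Theorem 3 and its proof give a function $g$ and an $n\ge k$ such that all the $g(Y_i)$ are equal almost surely and
$$C_\cap(Y_1,\dots,Y_n)\le H(g(Y_1))+\delta/2.$$
Let $X_{i_1},\dots,X_{i_n}$ be the first $n$ variables of the $m$th subfamily. By monotonicity and continuity, the whole family satisfies
$$C_\cap(\mathbf X)\le C_\cap(X_{i_1},\dots,X_{i_n})\le H(g(X_{i_1}))+\delta/2+o(1).$$
Also $\Pr\{g(X_{i_1})=\dots=g(X_{i_k})\}\to1$. So (2) holds for large $m$, a contradiction. This proves Theorem 4.

For the corollary, apply the theorem with $k=2$, and let $\{i,j\}$ be one of the groups. For a value $c$, let $U$ and $V$ be the indicators of $g(X_i)=c$ and $g(X_j)=c$. Then
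$$\delta\ge\operatorname{Var}(U-V)\ge(1-\rho)\operatorname{Var}U.$$
As $\delta\to0$, each of the at most $q$ values of $g(X_i)$ thus has probability close to 0 or 1, uniformly over the families considered. The bound $C_\cap(\mathbf X)\le H(g(X_i))+\delta$ can therefore be made arbitrarily small for all large $N$. $\square$
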